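# How Many Hidden Features Can Nonlinear Self-Supervised Learning Separate? A Sharp Weight Decay Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Li, Jiang and Li (2023) proved that a 1-layer sigmoid self-supervised learning (SSL) model captures one label-related feature together with one hidden feature of strength $\tau$. They asserted that the result extends to $P$ label-related and $Q$ hidden features. We determine how far this extension goes. Their weight decay $1/800$ works for one hidden feature at every $\tau\ge7$. With two hidden features, the largest weight decay that works is $(1+o(1))/(6561\,\tau^6\ln\tau)$. Above it, every critical point, at every width, gives the two features the same representation.

We find the threshold, with its exact constant, whenever $P\tau^2\to\infty$ and $Q/(P\tau^2)$ has a limit below 3. At $Q=3P\tau^2$ there is a phase transition: beyond it, the threshold relative to the feature variance is larger by a factor of order $(P\tau^2)^4\ln(P\tau^2)$. Thus strengthening the hidden features can prevent their separation, and adding more of them can restore it. Finally, gradient descent from small initialization merges the hidden features for every weight decay.

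## 1 Introduction

Self-supervised learning is valued because its representations keep information that any one labeled task would discard. Methods such as SimSiam (Chen and He 2021) obtain these representations by making two augmented views of a datapoint agree. A basic theoretical question is which features of the data survive this training.

Liu et al. (2021) showed that a linear SSL model keeps a hidden feature that supervised learning drops. Yang et al. (2023) proved a counterpart for a sigmoid encoder with weight decay. Their objective has a local minimum whose two neurons span, up to a small error, one label-related feature and one hidden feature. In their Section 4.2 they assert, without a full proof, that $P+Q$ neurons likewise span $P$ label-related and $Q$ hidden features.

This extension matters for the claimed advantage of SSL. With one hidden feature, the encoder only has to detect that something is present. With several, it has to record which one is present. We show that the second task behaves very differently. Our results are as follows.

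1. We give an explicit condition under which every critical point merges all hidden features into one direction. At the weight decay of Yang et al., the extension is false for all $P\geq1$, $\tau\ge7$ and $2\le Q\le2P\tau^2$.
2. We construct local minima that span all the features. For $Q/(P\tau^2)\to r<3$, the construction and the obstruction match asymptotically, including the constant. For $r>3$, they match up to a constant factor, at a much larger weight decay.
3. We prove that gradient descent (GD) from small initialization never reaches these minima.

## 2 Related Work

**Weight decay thresholds in linear SSL.** Tian, Chen, and Ganguli (2021) and Wang et al. (2021) showed that weight decay decides which eigendirections survive in linear non-contrastive learning. Ziyin et al. (2023) derived collapse conditions from the Hessian at the origin. In their model, every local minimum has the largest rank that this Hessian and the width allow. These thresholds decide whether a feature receives zero weight. In our setting every hidden feature receives positive weight at every critical point, and the threshold decides whether these weights can differ.

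**Local optima of nonlinear SSL.** Tian (2022) observed that a 1-layer objective decouples across neurons, so that a wide network collects the local optima of a single neuron. We use the same reduction. Pokle et al. (2022) constructed bad global optima of a non-contrastive loss, and Xue et al. (2023) analyzed feature suppression in contrastive learning. Our obstruction concerns all critical points and has a matching construction.

**The closest work.** The model, the distribution and the question come from Yang et al. (2023). So does the plan of analyzing a noiseless objective first and adding noise afterwards. Their theorem covers $P=Q=1$, and we do not contradict it. We know of no published proof or refutation of their extension.

## 3 Problem Formulation

### 3.1 Data Distribution

Let $P\ge1$, $Q\ge2$ and $\tau\ge1$. Let $e_1,\dots,e_P,f_1,\dots,f_Q\in\mathbb R^d$ be orthonormal, and put $f_0=0$. The $e_p$ are label-related features and the $f_q$ are hidden features. A clean datapoint is
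$$\tilde x=z\,e_p+\tau f_q,$$
where $z\in\{\pm1\}$, $p\in[P]$ and $q\in\{0,\dots,Q\}$ are independent and uniform. Yang et al. do not specify the law of $(p,q)$ in their extension. The uniform law gives their main distribution when $P=Q=1$.

### 3.2 Model

**The SSL model.** Let $\sigma(t)=1/(1+e^{-t})$, let $W\in\mathbb R^{m\times d}$ have rows $w_j$, and let $\alpha>0$ be the weight decay. Given $n$ independent samples $x_i=\tilde x_i+\rho\xi_i$ with $\xi_i\sim\mathcal N(0,I)$, the objective is
$$L(W)=\alpha\|W\|_F^2-\frac1n\sum_{i=1}^n\mathbb E_{\zeta,\zeta'}\big\langle\sigma(W(x_i+\zeta)),\sigma(W(x_i+\zeta'))\big\rangle,$$
with independent augmentations $\zeta,\zeta'\sim\mathcal N(0,\rho^2I)$. Its noiseless population version is
$$\widetilde L(W)=\sum_{j=1}^m\ell(w_j),\qquad \ell(w)=\alpha\|w\|^2-\mathbb E\,\sigma(w^\top\tilde x)^2 .$$
Thus $W$ is a critical point, or a strict local minimum, of $\widetilde L$ exactly when each row is one of $\ell$.

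**Definition 1.** A neuron $w$ *merges* the hidden features if $w^\top f_1=\dots=w^\top f_Q$. Otherwise it *splits* them. A *spanning minimum* is a strict local minimum of $\widetilde L$ whose $m=P+Q$ rows span $\operatorname{span}\{e_1,\dots,e_P,f_1,\dots,f_Q\}$.

**Definition 2.** Let $\alpha_{\rm split}$ be the supremum of the $\alpha$ for which $\ell$ has a splitting critical point. Let $\alpha_{\rm span}$ be the supremum of the $\alpha_0$ such that a spanning minimum exists for every $\alpha\in(0,\alpha_0)$.

Clearly $\alpha_{\rm span}\le\alpha_{\rm split}$.

**Notations.** Put
$$T=P\tau^2,\qquad \mu=\frac{2\alpha(Q+1)}{\tau^2}.$$
The second moment of $\tilde x$ is $1/P$ along each $e_p$ and $\tau^2/(Q+1)$ along each $f_q$. So $\mu$ measures the weight decay against the second moment of a hidden feature.

## 4 Strong Hidden Features Are Hard to Separate

### 4.1 The Limits of the Learning Ability of SSL

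**Theorem 1.** *Suppose that either*
$$\alpha>\frac{\tau^2}{12(Q+1)},\qquad\text{or}\qquad Q<3T\ \text{ and }\ \alpha>\frac{\tau^2}{Q+1}\cdot\frac{32}{(T-Q/3)^4}.$$
*Then, at every width, every critical point of $\widetilde L$ satisfies $Wf_1=\dots=Wf_Q$. Hence $\operatorname{rank}W\le P+1$, and the projection $\Pi$ onto the row space satisfies $\|\Pi f_q\|\le Q^{-1/2}$.*

Under these conditions $\sigma(W\tilde x)$ is the same for all $q\in[Q]$. Given that a hidden feature is present, no downstream classifier can identify it with probability above $1/Q$.

The main theorem locates the threshold. For $0\le r<3$ define
$$K(r)=\max_{y>0}\frac{y(1+y)}{\big(3-r+(3+r)y\big)^4},\qquad\text{so that }K(0)=\frac4{2187}.$$

**Theorem 2.** *We have $\alpha_{\rm span}>0$ for all $P,Q,\tau$. Moreover:*

*(a) If $T\to\infty$ and $Q/T\to r\in[0,3)$, then both $\alpha_{\rm span}$ and $\alpha_{\rm split}$ equal*
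$$(1+o(1))\,\frac{\tau^2}{Q+1}\cdot\frac{K(r)}{2\,T^4\ln T}.$$

*(b) For every $\delta>0$ there is $c_\delta>0$ such that, whenever $Q-1\ge(3+\delta)(T+3)$,*
$$c_\delta\,\frac{\tau^2}{Q+1}\le\alpha_{\rm span}\le\alpha_{\rm split}\le\frac1{12}\cdot\frac{\tau^2}{Q+1}.$$

Just below the threshold in (a), $P+Q$ neurons can span all the features. Just above it, no number of neurons can distinguish any two hidden features. For $P=1$ and $Q=2$ the threshold is $(1+o(1))/(6561\,\tau^6\ln\tau)$.

Lowering the weight decay creates spanning minima, but training from small weights does not find them.

**Theorem 3.** *Let $T\ge4$, $\alpha>0$ and $0<\eta\le2/(4\alpha+\tau^2+1.5)$. Run GD on $\widetilde L$ with step size $\eta$. Suppose that every initial row $w$ satisfies*
$$|w^\top e_p|\le\tfrac14e^{-3(Q+1)/T},\qquad w^\top f_q\ge-\tfrac1{4\tau}\qquad(p\in[P],\ q\in[Q]).$$
*Then $W(t)(f_q-f_{q'})\to0$ for all $q,q'\in[Q]$.*

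This range includes the step size of Yang et al. Take fixed $P,Q$, their scaling $\tau=d^{1/10}$, and independent $\mathcal N(0,1/d)$ initial weights. By the Gaussian tail bound, the hypothesis fails with probability at most $m\exp(-\Omega(d^{4/5}))$. So separating two hidden features with constant probability requires width $\exp(\Omega(d^{4/5}))$, whatever $\alpha$ is.

### 4.2 Discussion

**Comparison with linear SSL.** Add weight decay to the linear objective of Liu et al. (2021), and write $\Sigma=\mathbb E\,\tilde x\tilde x^\top$. Up to a constant, the objective becomes $\frac12\|W^\top W-(\Sigma-\alpha I)\|_F^2$. For $m\geq P+Q$, its minimizers separate the hidden features exactly when $\alpha<\tau^2/(Q+1)$. The sigmoid model obeys this rule, up to a constant, in regime (b). In regime (a) it loses a factor of order $T^4\ln T$.

**Noise and finite samples.** Both sides of the threshold persist for $L$. The next statement includes the choice $n=d^2$, $\rho=d^{-3/2}$ of Yang et al.

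**Proposition 1.** *Fix $P,Q,\tau,\alpha$ and $\varepsilon>0$. Let $n\to\infty$ and $\rho\sqrt d\to0$. With probability tending to 1:*

*(i) If $\alpha>\alpha_{\rm split}$, then at every width, every row $w$ of every critical point of $L$ satisfies $|w^\top(f_q-f_{q'})|\le\varepsilon$ for all $q,q'\in[Q]$.*

*(ii) If $\alpha<\alpha_{\rm span}$, then $L$ has a local minimum whose rows are within $\varepsilon$ of those of a spanning minimum.*

### 4.3 Proof Sketch of Main Theorem

The gradient is governed by $h=\sigma\sigma'$, whose two tails decay at different rates: $h(t)\sim e^{-t}$ as $t\to+\infty$, and $h(t)\sim e^{2t}$ as $t\to-\infty$.

Suppose that a neuron responds with size $A$ to the label-related features and with size $b$ to a hidden feature. All hidden responses solve the same equation $\mu b=h(b+A)+h(b-A)$. To split, the neuron needs a second root besides the usual one above $A$. Such a low root satisfies
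$$\mu b\approx e^{-A-b}+e^{2b-2A}.$$
The two terms balance at $b\approx A/3$, so a low root requires $\mu A\gtrsim e^{-4A/3}$.

The response $A$ must also be sustained against a weight decay term $\mu TA$. Datapoints without a hidden feature contribute about $e^{-A}$. Our key inequality shows that each hidden feature contributes at most $\mu A/3$. If $Q<3T$, this forces $e^{-A}\gtrsim\mu A(T-Q/3)$, and the two requirements together give $\mu A\lesssim (T-Q/3)^{-4}$. If $Q>3T$, the hidden features can sustain $A$ by themselves.

## 5 An Explicit Example

The dependence on $Q$ is not monotone, even at the constants of Yang et al.

**Corollary 1.** *Let $\alpha=1/800$.*

*(i) If $\tau\ge7$ and $2\le Q\le2P\tau^2$, every critical point merges the hidden features.*

*(ii) Let $P=1$ and $\tau=7$. Every critical point merges them for $2\le Q\le98$ and for $Q\ge3266$. For $Q=489$, a spanning minimum exists.*

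The proof, in Appendix C, needs only a few values of the exponential function. No result in this paper relies on simulation.

## 6 Conclusion

**Summary.** The many-feature extension of Yang et al. holds, as a statement about local minima, when the weight decay is small enough. It fails at their value already for two hidden features. For few strong hidden features, the admissible weight decay decreases like $\tau^{-6}/\ln\tau$. This loss disappears once $Q/(P\tau^2)$ exceeds 3.

**Future work.** We have not treated $Q/T\to3$, the exact constant for $r>3$, or unequal feature frequencies. Theorem 3 concerns the population objective only. The proofs use the unequal tails of $\sigma\sigma'$ and do not cover tanh.

# Appendix

Lemmas are stated where they are first needed and proved in Appendix D.

## A Proof of Theorem 1

For a neuron $w$, put $a_p=w^\top e_p$ and $b_q=\tau w^\top f_q$, so that $b_0=0$. The component $w_\perp$ orthogonal to the features contributes only $\alpha\|w_\perp\|^2$ to $\ell$, and it vanishes at critical points. Define
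$$h=\sigma^2(1-\sigma),\qquad S(a,b)=h(b+a)+h(b-a),\qquad D(a,b)=h(b+a)-h(b-a),$$
and $\bar S(b)=\frac1P\sum_pS(a_p,b)$. The function $F=P(Q+1)\ell$ satisfies
$$\frac{\partial F}{\partial a_p}=\mu Ta_p-\sum_{q=0}^QD(a_p,b_q),\qquad \frac{\partial F}{\partial b_q}=P\big(\mu b_q-\bar S(b_q)\big)\quad(q\ge1).\tag{1}$$
It is invariant under sign changes and permutations of the $a_p$, and under permutations of $b_1,\dots,b_Q$.

We use the identities
$$h(t)=e^{-t}\sigma(t)^3=e^{2t}\sigma(-t)^3,\qquad h'=(2-3\sigma)h.\tag{2}$$
Thus $h$ increases up to $\ln2$ and decreases afterwards. In particular, its minimum on an interval is attained at an endpoint. We also use the values
$$h(\ln2)=\tfrac4{27},\quad h(0)=\tfrac18,\quad h(-\ln2)=\tfrac2{27},\quad h(1)>\tfrac17,\quad h(\tfrac54)>\tfrac18>h(2),\quad h(\tfrac{12}5)>\tfrac1{24}.$$
Finally, $|h'|\le\frac1{12}$. Indeed, $h'=\sigma(1-\sigma)\cdot\sigma(2-3\sigma)\le\frac14\cdot\frac13$, and where $h'<0$ we have $-h'\le(1-\sigma)(3\sigma-2)\le\frac1{12}$.

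The first lemma contains the key inequality.

**Lemma 1.** *For $|a|\le A$ and $b>0$,*
$$S(a,b)\ge h(A+b),\qquad S(a,b)\ge\min\{S(A,b),h(b)\},\qquad D(A,b)\le\frac A{3b}\,h(A+b).$$

The second applies it to a splitting neuron.

**Lemma 2.** *Let $w$ be a splitting critical point of $\ell$. Put $A=\max_p|a_p|$ and $Z=\{b\in(0,A+\ln2]:\bar S(b)=\mu b\}$. Then $\mu\le\frac16$, $A>1$, and $Z$ is nonempty and compact. Moreover,*
$$2\mu A>\mu b\ge\min\{S(A,b),\tfrac12h(A)\}\ge\tfrac12h(A)^{4/3}\qquad(b\in Z),\tag{3}$$
$$\mu A\,(T-Q/3)\le h(A).\tag{4}$$

*Proof of Theorem 1.* Suppose that some row splits. Lemma 2 gives $\mu\le\frac16$. If $Q<3T$, then (3) and (4) give $4\mu A\ge\big(\mu A(T-Q/3)\big)^{4/3}$, so
$$\mu<\mu A\le\frac{64}{(T-Q/3)^4}.\tag{5}$$
Each hypothesis of the theorem contradicts one of these two bounds. Hence all rows lie in $\operatorname{span}\{e_1,\dots,e_P,\sum_qf_q\}$, which gives the claims. ∎

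## B Proof of Theorem 2

Write
$$\gamma(y)=3(1+y)-r(1-y),\qquad \kappa(y)=\frac{y(1+y)}{\gamma(y)^4},$$
so that $K(r)=\max\kappa$. In terms of $\mu$, the threshold in (a) is $(1+o(1))K(r)/(T^4\ln T)$.

### The obstruction

The upper bound in (b) is part of Theorem 1. For (a), take any sequence of splitting critical points with $T\to\infty$ and $Q/T\to r<3$.

By (5), $\mu A=O(T^{-4})$. By (3), $e^{-A}/8\le h(A)=O(T^{-3})$, so $A\ge3\ln T-O(1)$. Put $s=\mu A/3$. It therefore suffices to prove
$$sT^4\le K(r)+o(1).$$

Choose $b\in Z$ maximizing $D(A,b)$, and put $X=h(b+A)$, $Y=h(b-A)$ and $y=Y/X$. Any $b_q\notin Z$ with $q\geq 1$ exceeds $A+\ln2$, and so has $D(A,b_q)<0$. Hence (1) gives
$$3sT\le e^{-A}+Q\max\{X-Y,0\}.\tag{6}$$

For large $T$, (4) gives $\frac12h(A)>2\mu A$. So (3) forces $X+Y\le\mu b$. In particular $Y\to0$. Since $b-A\le\ln2$, it follows that $b-A\to-\infty$. By (2),
$$X\sim e^{-A-b},\qquad Y\sim e^{2b-2A}.$$
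Therefore $3b=A+\ln y+o(1)$ and $X^2Y\sim e^{-4A}$. These two facts give
$$X+Y\le s\Big(1+\frac{\ln y+o(1)}A\Big),\qquad e^{-4A}\sim(X+Y)^3\frac y{(1+y)^3}.\tag{7}$$

*Case $y\le1$.* Here $X+Y\le(1+o(1))s$ and $X-Y=(X+Y)\frac{1-y}{1+y}$. By (6),
$$e^{-A}\ge(1-o(1))\,sT\,\frac{\gamma(y)}{1+y}.$$
The error is uniform in $y$ because $\gamma(y)/(1+y)\ge3-r>0$. Taking fourth powers and using (7) gives $sT^4\le(1+o(1))\kappa(y)$.

*Case $y>1$.* Here (6) gives $e^{-A}\ge3sT$. Also $1+(\ln y)/A\le y^{1/6}$ once $A\ge6$. By (7),
$$(3sT)^4\le(1+o(1))\,s^3\frac{y^{3/2}}{(1+y)^3}\le(1+o(1))\frac{s^3}8.$$
So $sT^4\le(1+o(1))/648=(1+o(1))\kappa(1)$.

Both cases give the required upper bound on $\alpha_{\rm split}$.

### The construction

From here to the end of this appendix, $A$ and $B$ are free parameters. We give $k$ hidden features a high response and the others a low response.

**Lemma 3.** *Let $2\le A<A'$ and $B>0$ satisfy*
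$$2e^{3B-A}\le1-6e^{-A},\qquad S(A,B)\le\mu B,\qquad \mu(A'+1)\le\tfrac17.$$
*For each $a\in[A,A']$, the equation $S(a,t)=\mu t$ has a unique root $\beta(a)\in(0,B]$ and a unique root $c(a)>a+1$. Put*
$$R_k(a)=D(a,0)+(Q-k)D(a,\beta(a))+kD(a,c(a))-\mu Ta.$$
*If $R_k(A)>0>R_k(A')$ for some $k\in[Q-1]$, then a spanning minimum exists.*

For large $A$, a suitable choice of $k$ reduces this to one inequality.

**Lemma 4.** *Let $A\ge10$ and $B\ge1$ satisfy $2e^{3B-A}\le1-6e^{-A}$ and $S(A,B)=\mu B$. A spanning minimum exists if*
$$D(A,0)+(Q-1)D(A,B)>\mu A(T+3).\tag{8}$$

Fix $y\in(0,\frac12)$ and set $A=3B-\ln y$. On $B\ge1$, the function $S(A,B)/B$ is positive and continuous, and it tends to 0. So for every small $\mu$ we can choose $B$ with $S(A,B)=\mu B$, and $B\to\infty$ as $\mu\to0$. Since $2e^{3B-A}=2y<1$, all hypotheses of Lemma 4 other than (8) hold for small $\mu$.

By (2), as $\mu\to0$,
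$$\mu B\sim y(1+y)e^{-4B},\qquad D(A,B)\sim y(1-y)e^{-4B},\qquad D(A,0)\sim ye^{-3B}.\tag{9}$$
After division by $ye^{-4B}$, condition (8) reads
$$(1+o(1))e^B+(Q-1)(1-y+o(1))>(3+3y+o(1))(T+3).\tag{10}$$
The $o(1)$ terms depend only on $y$ and $\mu$.

*Positivity.* For fixed $P,Q,\tau$, condition (10) holds for all small $\mu$, because $e^B\to\infty$. Hence $\alpha_{\rm span}>0$.

*Part (b).* Choose $y$ with $(3+\delta)(1-y)>3+3y$. Then (10) holds for all $\mu$ below a constant that depends only on $\delta$.

*Part (a).* Fix $\varepsilon>0$, and let
$$0<\mu\le\frac{\kappa(y)}{(1+\varepsilon)^5\,T^4\ln T}.$$
By (9), $Be^{4B}\ge(1-o(1))(1+\varepsilon)^5\gamma(y)^4T^4\ln T$, uniformly over these $\mu$. For large $T$ this forces $e^B\ge(1+\varepsilon)\gamma(y)T$, which implies (10).

It remains to optimize $y$. Since $\gamma(y)\le(3+r)(1+y)$, we have $(\ln\kappa)'\le\frac1y-\frac3{1+y}\le0$ for $y\ge\frac12$. Hence $\sup_{0<y<1/2}\kappa(y)=K(r)$. Letting $\varepsilon\to0$ completes the proof. ∎

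## C Proofs of the Remaining Results

### Proof of Theorem 3

The rows evolve independently, so consider one row. The function $\ell$ is coercive, and $\|\nabla^2\ell\|\le2\alpha+\tau^2/6<2/\eta$. By the descent lemma, the iterates are bounded and all their limit points are critical. It suffices to show that no limit point splits. By Lemma 2 we may assume $\mu\le\frac16$.

Put $\theta=\eta\tau^2/(Q+1)\le\frac23$. By (1), one step is $a_p^+=H(a_p)$ and $b_q^+=G(b_q)$, where
$$H(t)=t+\theta\Big(\frac1T\sum_{q=0}^QD(t,b_q)-\mu t\Big),\qquad G(t)=t+\theta\big(\bar S(t)-\mu t\big).$$
We have $|h'|\le\frac1{12}$ and $\theta(Q+1)/T=\eta/P\le2$. Hence both maps are increasing. Also $H$ is odd, and $H'\le1+\theta(Q+1)/(6T)$. Write $A=\max_p|a_p|$ and $M=\max\{A,1\}$, and consider the closed set
$$\mathcal C=\{w:\ b_q\ge M\text{ for all }q\in[Q]\}.$$

*The iterates enter $\mathcal C$.* Let $N=\lceil15/\theta\rceil$, so that $N\theta\le16$. The bound on $H'$ and the initial condition keep $A\le\frac14$ through step $N$. During this time,
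$$\bar S(t)-\mu t\ge\tfrac4{27}-\tfrac1{24}\ \text{ on }[-\tfrac14,\tfrac14],\qquad \bar S(t)-\mu t\ge\tfrac14-\tfrac16\ \text{ on }[\tfrac14,1].$$
So $G(t)\ge\min\{t,1\}+\theta/12$ for $t\ge-\frac14$. At step $N$, all $b_q\ge1$.

*The iterates stay in $\mathcal C$.* In $\mathcal C$ we have $b_q-M\ge0$ and $b_q+M\ge2$ for $q\ge1$. Since $h(2)<h(0)$, this gives $D(M,b_q)\le0$. Also $\bar S(M)\ge\min\{h(0),h(M)\}\ge\frac12h(M)$. Therefore
$$|a_p^+|\le H(M)\le M+\theta\big(h(M)/T-\mu M\big)\le G(M)\le b_q^+.$$
It remains to check $b_q^+\ge1$. If $b_q\ge\frac65$, then $b_q^+\ge\frac89b_q>1$. Otherwise $\bar S(b_q)\ge\frac18+\frac1{24}=\frac16$, and $b_q^+\ge(1-\theta/6)b_q+\theta/6\ge1$.

*No critical point in $\mathcal C$ splits.* Suppose that one does. Then $A>1$ by Lemma 2, so $D(A,b_q)\le0$ for $q\geq1$. By (1), $h(A)\ge\mu TA\ge4\mu A$.

If some $b_q\le A+\ln2$, then $S(A,b_q)\ge\frac18\ge\frac12h(A)$. Now (3) gives $2\mu A>\frac12h(A)$, a contradiction. So all $b_q$ exceed $A+\ln2$. On that range $\bar S(t)-\mu t$ is strictly decreasing, so the $b_q$ coincide. ∎

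### Proof of Proposition 1

Write $L=\sum_j\ell_n(w_j)$ and $\psi(w;u,v)=\sigma(w^\top u)\sigma(w^\top v)$. The functions $\sigma,\sigma',\sigma''$ are bounded. So replacing $(u,v)$ by $(\tilde x,\tilde x)$ changes $\psi$ and $\nabla_w\psi$ by at most
$$C_\tau(1+\|w\|)\big(\|u-\tilde x\|+\|v-\tilde x\|\big).$$
The noise vectors have expected norm at most $\rho\sqrt d$. The empirical frequencies of the finitely many clean datapoints converge. Hence
$$\Delta:=\sup_w\frac{|\ell_n(w)-\ell(w)|+\|\nabla\ell_n(w)-\nabla\ell(w)\|}{1+\|w\|}\to0\quad\text{in probability}.$$

(i) A critical point $w$ of $\ell_n$ satisfies
$$2\alpha\|w\|-C_\tau\le\|\nabla\ell(w)\|\le\Delta(1+\|w\|).$$
So $\|w\|=O(1)$ and $\|\nabla\ell(w)\|=O(\Delta)$ once $\Delta\le\alpha$. By compactness in $\mathbb R^{P+Q}$, the feature coordinates of all such $w$ approach the critical set of $\ell$ uniformly. Every point of that set merges the hidden features.

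(ii) Take a small sphere, of radius at most $\varepsilon$, around a row of a spanning minimum. On this sphere $\ell$ exceeds its value at the center by a positive amount. This amount can be taken independent of $d$, because $\ell$ depends on $w_\perp$ only through its norm. For small $\Delta$, the function $\ell_n$ therefore has a local minimum inside the sphere. ∎

### Proof of Corollary 1

(i) We have $T\ge49$ and
$$\mu(T-Q/3)^4\ge\frac{(Q+1)(T-Q/3)^4}{400T}.$$
The right side is log-concave in $Q\in[2,2T]$. It exceeds $T^3/200$ at $Q=2$ and $T^4/16200$ at $Q=2T$. Both numbers exceed 64, so Theorem 1 applies.

(ii) Here $\mu=(Q+1)/19600$. The range $Q\le98$ follows from (i). For $Q\ge3266$ we have $\mu>\frac16$, so Theorem 1 applies again.

For $Q=489$ we have $\mu=1/40$. Apply Lemma 3 with $A=3.6$, $A'=4.5$, $B=0.7$ and $k=1$. Its three conditions hold:
$$2e^{-1.5}<0.45<1-6e^{-3.6},\qquad S(A,B)\le e^{-4.3}+e^{-5.8}<0.0175,\qquad \tfrac{5.5}{40}<\tfrac17.$$
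Since $D(A,\cdot)$ decreases on $[0,B]$, we have $D(A,\beta(A))\ge h(4.3)-e^{-5.8}>0.0099$. Also $D(a,0)\ge0$ and $-\frac4{27}\le D(a,c(a))<0$. Therefore
$$R_1(A)>488\cdot0.0099-\tfrac4{27}-4.41>0,\qquad R_1(A')<489e^{-4.5}-5.5125<0.\qquad∎$$

## D Auxiliary Lemmas

### Proof of Lemma 1

Assume $a\ge0$. If $a+b\ge\ln2$, then $h(b+a)\ge h(b+A)$ and $h(b-a)\ge\min\{h(b-A),h(b)\}$. If $a+b<\ln2$, then $S(a,b)\ge\frac18+\frac2{27}>\max h$. This proves the first two inequalities.

The third is immediate when $A\ge3b$. Otherwise consider
$$\phi(t)=\ln\frac{h(b+t)}{h(b-t)},\qquad t\ge0.$$
We have $\phi(0)=0$ and $\phi''(t)=3\big(\sigma'(b-t)-\sigma'(b+t)\big)\ge0$. With $u=e^{-2b}$, identity (2) gives
$$\phi(3b)=3\ln\frac{1+u}{1+u^2}\le3(u-u^2)<1.$$
By convexity, $\phi(A)\le A/(3b)$. Finally,
$$D(A,b)=h(A+b)\big(1-e^{-\phi(A)}\big)\le h(A+b)\,\phi(A).\qquad∎$$

### Proof of Lemma 2

By (1), the function $\bar S(t)-\mu t$ has at least two zeros, and all its zeros are positive. Its derivative cannot be negative at every zero. So some zero $b$ satisfies $\mu\le\bar S'(b)\le\frac16$.

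By (2), $\bar S'(b)\le(2-3\sigma(b-A))\bar S(b)$. Hence
$$b\,\big(2-3\sigma(b-A)\big)\ge1.$$
This forces $\frac12<b<A+\ln2$, so $Z$ is nonempty. It is compact because 0 is not a zero.

Suppose that $A\le1$. If $b\le1$, then $b-A>-\ln2$ and the bracket is below 1. If $1<b<2$, the bracket is below $\frac12$. Both cases contradict the last display. Thus $A>1$, and every element of $Z$ is below $2A$.

Now let $b\in Z$ be arbitrary. We have $h(b)\ge\min\{h(0),h(A+\ln2)\}\ge\frac12h(A)$. So Lemma 1 gives the middle inequality of (3). For the last inequality of (3) there are two cases.

- If $b\le A/3$, then $h(A+b)\ge e^{-4A/3}\sigma(A)^3\ge h(A)^{4/3}$.
- If $b\ge A/3$, then $h(b-A)\ge h(-2A/3)=e^{-4A/3}\sigma(2A/3)^3$. Concavity of $\sigma$ on $[0,\infty)$ gives $\sigma(2A/3)\ge\frac23\sigma(A)+\frac16\ge\frac56\sigma(A)$, and $(5/6)^3>\frac12$.

For (4), Lemma 1 gives, for each $q\ge1$,
$$D(A,b_q)\le\frac A{3b_q}h(A+b_q)\le\frac A{3b_q}\bar S(b_q)=\frac{\mu A}3.$$
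By (1), $\mu TA=\sum_{q=0}^QD(A,b_q)\le h(A)+Q\mu A/3$. ∎

### Proof of Lemma 3

*The two roots.* Let $a\in[A,A']$ and $t\in[0,B]$. By (2) and $\sigma(a+t)\ge1-e^{-A}$,
$$-h'(t+a)\ge e^{-a-t}(1-6e^{-A}),\qquad h'(t-a)\le e^{-a-t}\cdot2e^{3B-A}.$$
Together with the fact that $h$ decreases on $[1,\infty)$, this gives
$$\partial_tS(a,t)\le0\qquad\text{for }t\in[0,B]\cup[a+1,\infty).\tag{11}$$
Since $B<A/3$, we have $S(a,B)\le S(A,B)\le\mu B$. Also $S(a,0)>0$ and $S(a,a+1)>\frac17\ge\mu(a+1)$. So both roots exist, are unique and are simple. They are continuous on $[A,A']$, and analytic in its interior by the implicit function theorem.

*A critical point.* Let $w(a)$ have $w_\perp=0$ and all $a_p=a$. Let $k$ of its hidden responses equal $c(a)$, and let the others equal $\beta(a)$. By (1), $\Phi(a)=F(w(a))$ satisfies $\Phi'=-PR_k$. The sign condition places a minimizer $a^*$ of $\Phi$ in the interior of $[A,A']$. It is a strict local minimum because $\Phi$ is analytic and nonconstant. Put $w^*=w(a^*)$.

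*Minimality in all directions.* Write $\mathbf a=(a_p)_{p\in[P]}$ and $\mathbf b=(b_q)_{q\in[Q]}$. The Hessians of $F$ in $\mathbf a$ alone and in $\mathbf b$ alone are diagonal, with entries
$$\mu T-\sum_{q=0}^Q\partial_bS(a_p,b_q)\qquad\text{and}\qquad P\big(\mu-\bar S'(b_q)\big).$$
These are positive at $w^*$ by (11). So on a small cube around $w^*$, the function $F$ is strictly convex in each block separately.

Let $(\mathbf a,\mathbf b)$ be close enough to $w^*$, and let $\bar a$ be the mean of the $a_p$. Then
$$F(\mathbf a,\mathbf b)\ge F(\bar a\mathbf 1,\mathbf b)\ge\Phi(\bar a)\ge\Phi(a^*).$$
The first step uses convexity and permutation symmetry in $\mathbf a$. The second uses convexity in $\mathbf b$ and the vanishing of $\nabla_{\mathbf b}F$ at $w(\bar a)$. Equality throughout holds only at $w^*$. A nonzero $w_\perp$ increases $F$ further, so $w^*$ is a strict local minimum.

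*Spanning.* All images of $w^*$ under the symmetries of $F$ are strict local minima. Let $V$ be their span. Since $a^*>0$, sign changes put every $e_p$ in $V$. Since $\beta(a^*)\ne c(a^*)$, permutations put every $f_q-f_{q'}$ in $V$. Since $\sum_qb_q>0$, every $f_q$ then lies in $V$. Choose a basis of $V$ among the images of $w^*$, and use it as the rows of $W$. ∎

### Proof of Lemma 4

By (2) and the hypotheses, $B<A/3$ and
$$0.9e^{-A-B}\le h(A+B)\le e^{-A-B},\qquad h(B-A)\le\tfrac12e^{-A-B}.$$
Consequently,
$$D(A,B)\ge0.4e^{-4A/3},\qquad e^{-2A}\le\mu\le e^{-A}.$$
Take $A'=12A$. Then $\mu(A'+1)\le121e^{-10}<\frac17$. So the three conditions of Lemma 3 hold, and $\beta(A)=B$.

For $c=c(a)$ we have $\mu c\le2e^{a-c}$ and $c\ge2$. Hence $c\le a+\ln(1/\mu)\le a+2A$. Also $h(c+a)/h(c-a)\le8e^{-2a}\le\frac13$, so $\frac12\mu c\le-D(a,c)\le\mu c$. It follows that
$$D(A,c(A))\ge-3\mu A,\qquad D(A',c(A'))\le-6\mu A.$$
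Moreover, $D(A',0)$ and $D(A',\beta(A'))$ are both at most $e^{-12A}$.

By (8), $R_1(A)>0$. Let $k$ be the largest element of $[Q-1]$ with $R_k(A)>0$. If $k=Q-1$, then
$$R_k(A')\le2e^{-12A}-12\mu TA<0.$$
Otherwise $Q-k\le2(Q-k-1)$. Using $2e^{-12A}\le D(A,B)$, $6k\ge3(k+1)$ and $D(A,0)\ge0$, we obtain
$$R_k(A')<(Q-k-1)D(A,B)-3(k+1)\mu A-\mu TA\le R_{k+1}(A)\le0.$$
In both cases Lemma 3 gives a spanning minimum. ∎
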